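\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\T}{\mathrm{T}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\eqd}{\overset{d}{=}}

\title{\textbf{A Short Proof of the Finite-Sample Bounds for the
Multivariate Behrens--Fisher Distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate Behrens--Fisher problem asks whether two normal
populations with unequal covariance matrices have the same mean.
\citet{eaton1972} conjectured that, for proportional covariances, the
null distribution of the usual statistic lies between two Hotelling
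distributions. This article gives a short proof in every dimension.
Only two weights are changed at a time, and one Schur complement
reduces the comparison to the plane, where it follows from the
concavity of the exponential distribution function. The same bounds
were stated by \citet{qiu2017}, who deduced them from an ordering
theorem for exchangeable random matrices. We show that this ordering
theorem is false in every dimension above two, and we prove it for
dimensions one and two, and for independent Wishart matrices in all
dimensions.

\noindent\textbf{Keywords}: Behrens--Fisher problem; Majorization;
Schur complement; Stochastic bound; Type I error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Comparing the means of two normal populations whose variances are
unknown and possibly different is a classical task, known as the
Behrens--Fisher problem. For samples of sizes $m$ and $n$, the standard
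statistic divides the difference of the sample means by its estimated
standard error. Its null distribution involves the variance ratio, so
in practice it is usually approximated, most often as in
\citet{welch1947}.

An approximate test may reject too often. A guarantee comes from
\citet{hsu1938} and \citet{mickey1966}: whatever the variance ratio,
the two-sided tail probabilities of the statistic lie between those of
the $t$-distributions with $m+n-2$ and $\min\{m,n\}-1$ degrees of
freedom. Guarantees of this kind remain of interest. For instance,
\citet{wang2026} build on Hsu's bound, and \citet{taraldsen2026} proves
that the fiducial interval is conservative.

For $p$-dimensional observations with proportional covariances,
\citet{eaton1972} obtained the analogue of Hsu's bounds when $p=2$,
extending work of \citet{lawton1968} on random quotients, and
conjectured it for all $p$. The closest work to ours is
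\citet{qiu2017}, which contains two theorems. Their Theorem~1 is a
stochastic ordering for quotients with exchangeable matrix
denominators, derived from derivative estimates for weighted chi-squared
distributions and second-order eigenvalue perturbation. Their Theorem~2,
deduced from the first, is the conjectured pair of bounds.

In this article we prove their Theorem~2 in full, with no added
assumption and without differentiating in the weights. Their Theorem~1
cannot be proved as stated, because it is false for every $p\ge3$. We
give a counterexample, and replace it by an ordering for Wishart
denominators, which is all that the bounds require. The counterexample
invalidates the earlier derivation of the bounds for $p\ge3$, and we
know of no other proof in those dimensions.

Section~\ref{sec:mbf} sets up the problem, and Section~\ref{sec:main}
derives the bounds from two lemmas. Section~\ref{sec:exch}, which is not
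needed for the bounds, deals with the exchangeable statement.
Section~\ref{sec:discussion} closes with some comments, and the appendix
proves the lemmas.

\section{Multivariate Behrens--Fisher Problem}
\label{sec:mbf}

Consider independent observations $X_1,\ldots,X_m$ from
$N(\mu_1,\Sigma_1)$ and $Y_1,\ldots,Y_n$ from $N(\mu_2,\Sigma_2)$ in
$\mathbb{R}^p$, where $p<\min\{m,n\}$ and
\begin{equation}
\Sigma_1=\Sigma,\qquad \Sigma_2=k\Sigma
\label{eq:prop}
\end{equation}
for a positive definite $\Sigma$ and a scalar $k>0$, both unknown. Write
$\overline X,\overline Y$ for the sample means and $S_1,S_2$ for the
unbiased sample covariance matrices. The hypothesis $H_0:\mu_1=\mu_2$ is
tested with
\begin{equation}
T^2=(\overline X-\overline Y)^\T(m^{-1}S_1+n^{-1}S_2)^{-1}
(\overline X-\overline Y).
\label{eq:T2}
\end{equation}

Let $W(\Sigma,\nu)$ be the Wishart distribution, that is, the law of
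$\sum_{i=1}^{\nu}Z_iZ_i^\T$ for independent $N(0,\Sigma)$ vectors $Z_i$.
Put $c=m^{-1}+kn^{-1}$ and $\lambda=(mc)^{-1}\in(0,1)$. Under $H_0$, the
quantities
\begin{gather*}
Z=(c\Sigma)^{-1/2}(\overline X-\overline Y),\\
W_1=(m-1)\Sigma^{-1/2}S_1\Sigma^{-1/2},\qquad
W_2=(n-1)k^{-1}\Sigma^{-1/2}S_2\Sigma^{-1/2}
\end{gather*}
are independent, with laws $N(0,I_p)$, $W(I_p,m-1)$ and $W(I_p,n-1)$.
Substituting them in (\ref{eq:T2}) gives the representation of
\citet{eaton1972},
\begin{equation}
T^2=Z^\T\left(\frac{\lambda}{m-1}W_1+\frac{1-\lambda}{n-1}W_2\right)^{-1}Z.
\label{eq:rep}
\end{equation}

The benchmark is Hotelling's distribution \citep[Chapter~5]{anderson2003}.
If $\nu\ge p$, and $Z\sim N(0,I_p)$ and $W\sim W(I_p,\nu)$ are
independent, then $Z^\T(\nu^{-1}W)^{-1}Z$ has distribution function
\begin{equation}
H_\nu(t)=F_{p,\nu-p+1}\left(\frac{\nu-p+1}{p\nu}\,t\right),
\label{eq:hotelling}
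\end{equation}
where $F_{a,b}$ denotes the $F$ distribution function with degrees of
freedom $a$ and $b$. The conjecture is that, for every integer $\nu$ with
$p\le\nu\le\min\{m,n\}-1$,
\begin{equation}
H_\nu(t)\le\pr(T^2\le t)\le H_{m+n-2}(t),\qquad t>0.
\label{eq:conj}
\end{equation}

\section{Main Results}
\label{sec:main}

We write $M\succeq0$ when $M$ is symmetric and positive semidefinite,
and $A\preceq_{st}B$ when $\pr(A\le t)\ge\pr(B\le t)$ for all $t$. The
argument rests on two lemmas, proved in the appendix. The first is in
substance the reason for the two-dimensional result of
\citet{eaton1972}, and we claim no novelty for it.

\begin{lem}
\label{lem:plane}
Let $d\in\{1,2\}$, $Z\sim N(0,I_d)$ and $a\ge0$. Then
$\pr(M-aZZ^\T\succeq0)$ is a concave function of the $d\times d$ matrix
$M\succeq0$.
\end{lem}

The second lemma is the new step. It says that concavity persists in any
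dimension, provided that the varying matrix is confined to a plane.

\begin{lem}
\label{lem:reduction}
Let $G$ be a $q\times p$ matrix of independent $N(0,1)$ variables, and
let $D$ be a $q\times q$ diagonal matrix with at most one negative entry
and at least $p-2$ nonzero entries. Let $V\subseteq\mathbb{R}^p$ be a
subspace of dimension at most two. Then
\[
h(C)=\pr(C+G^\T DG\succeq0)
\]
is concave on the set of matrices $C\succeq0$ whose columns lie in $V$.
\end{lem}

Weights will be compared by majorization.

\begin{defn}
For $\psi,\eta\in\mathbb{R}^r$, write $\psi\prec_m\eta$ if the two
vectors have equal sums and, for each $j$, the sum of the $j$ largest
entries of $\psi$ does not exceed that of $\eta$. A \emph{transfer}
replaces $\eta$ by $\alpha\eta+(1-\alpha)\eta'$, where $0\le\alpha\le1$
and $\eta'$ is $\eta$ with two entries interchanged.
\end{defn}

We use the classical fact that, if $\psi\prec_m\eta$, then finitely many
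transfers lead from $\eta$ to $\psi$ \citep[Lemma~2.B.1]{marshall2011}.
A transfer of a nonnegative vector never reduces its number of positive
entries.

\begin{thm}
\label{thm:order}
Let $Z,Z_1,\ldots,Z_r$ be independent $N(0,I_p)$ vectors. For a
nonnegative $\eta\in\mathbb{R}^r$ with at least $p$ positive entries, set
\[
T_\eta=Z^\T\left(\sum_{i=1}^r\eta_iZ_iZ_i^\T\right)^{-1}Z,
\]
the inverse existing almost surely. If $\psi\prec_m\eta$, then
$T_\psi\preceq_{st}T_\eta$.
\end{thm}

\begin{proof}
It suffices to treat one transfer, say
$\psi=\alpha\eta+(1-\alpha)\eta'$ with the first two entries
interchanged in $\eta'$. Fix $t>0$. Let $G$ have rows
$Z_3^\T,\ldots,Z_r^\T,Z^\T$, and put
\[
D=\mathrm{diag}(\eta_3,\ldots,\eta_r,-t^{-1}),\qquad
C_\eta=\eta_1Z_1Z_1^\T+\eta_2Z_2Z_2^\T .
\]
This $D$ satisfies the conditions of Lemma~\ref{lem:reduction}, and it
is the same for $\eta$, $\eta'$ and $\psi$. For positive definite $M$,
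\begin{equation}
z^\T M^{-1}z\le t\quad\Longleftrightarrow\quad M-t^{-1}zz^\T\succeq0,
\label{eq:psd}
\end{equation}
as one sees by multiplying the last matrix on both sides by $M^{-1/2}$.
Hence $T_\eta\le t$ if and only if $C_\eta+G^\T DG\succeq0$. Since $G$ is
independent of $(Z_1,Z_2)$, we get $\pr(T_\eta\le t)=E\,h(C_\eta)$, and
likewise for $\eta'$ and $\psi$.

For each value of $(Z_1,Z_2)$, the matrices $C_\eta$ and $C_{\eta'}$ are
positive semidefinite with columns in $V=\mathrm{span}\{Z_1,Z_2\}$, and
$C_\psi=\alpha C_\eta+(1-\alpha)C_{\eta'}$. By
Lemma~\ref{lem:reduction},
\[
\pr(T_\psi\le t)=E\,h(C_\psi)
\ge\alpha E\,h(C_\eta)+(1-\alpha)E\,h(C_{\eta'})=\pr(T_\eta\le t),
\]
where the last equality holds because $C_{\eta'}$ and $C_\eta$ have the
same distribution.
\end{proof}

The bounds now follow by choosing three weight vectors, as in
\citet{qiu2017}.

\begin{thm}
\label{thm:mbf}
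Assume $H_0$, (\ref{eq:prop}) and $p<\min\{m,n\}$. Then (\ref{eq:conj})
holds. In particular, with $N=\min\{m,n\}$, for all $t>0$,
\begin{equation}
F_{p,N-p}\left(\frac{N-p}{p(N-1)}\,t\right)\le\pr(T^2\le t)\le
F_{p,m+n-p-1}\left(\frac{m+n-p-1}{p(m+n-2)}\,t\right).
\label{eq:bounds}
\end{equation}
\end{thm}

\begin{proof}
Let $r=m+n-2$ and $p\le\nu\le N-1$. In $\mathbb{R}^r$, let $\psi$ have
all entries $1/r$; let $\eta$ have $m-1$ entries $\lambda/(m-1)$ and
$n-1$ entries $(1-\lambda)/(n-1)$; and let $\xi$ have $\nu$ entries
$1/\nu$ and the rest zero. Each vector sums to one. No entry of $\eta$
exceeds $1/\nu$, so its $j$ largest entries have a sum between $j/r$ and
$\min\{j/\nu,1\}$. Thus $\psi\prec_m\eta\prec_m\xi$, and
Theorem~\ref{thm:order} gives
$T_\psi\preceq_{st}T_\eta\preceq_{st}T_\xi$. By (\ref{eq:rep}), $T_\eta$
is distributed as $T^2$. By (\ref{eq:hotelling}), $T_\psi$ and $T_\xi$
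have distribution functions $H_r$ and $H_\nu$. This is (\ref{eq:conj}),
and $\nu=N-1$ gives (\ref{eq:bounds}).
\end{proof}

Neither side of (\ref{eq:bounds}) can be improved. The right side is
attained at $\lambda=(m-1)/(m+n-2)$, and the left side is the limit as
$\lambda\to1$ if $m\le n$, or as $\lambda\to0$ if $n\le m$. The left
side also shows that the test rejecting when $1-H_{N-1}(T^2)\le\alpha$
has Type~I error at most $\alpha$. This is the F-Bound test, for which
\citet{qiu2017} report simulations.

\section{Exchangeable Denominators}
\label{sec:exch}

Theorem~1 of \citet{qiu2017} asserts the following. Let $W_1,\ldots,W_r$
be positive definite $p\times p$ random matrices that are exchangeable,
meaning that their joint law is invariant under permutations, and let
$Z\sim N(0,I_p)$ be independent of them. Then, for nonzero nonnegative
weight vectors $\psi\prec_m\eta$,
\begin{equation}
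Z^\T\left(\sum_{i=1}^r\psi_iW_i\right)^{-1}Z\preceq_{st}
Z^\T\left(\sum_{i=1}^r\eta_iW_i\right)^{-1}Z.
\label{eq:exch}
\end{equation}
The next result determines the dimensions in which this is correct.
Part~a) goes back to \citet{eaton1972}.

\begin{prop}
\label{prop:exch}
The ordering (\ref{eq:exch})
\begin{enumerate}
\item[a)] holds for all exchangeable $W_i$ if $p\le2$;
\item[b)] fails for some independent and identically distributed $W_i$,
for each $p\ge3$;
\item[c)] holds for every $p$ if the $W_i$ are independent
$W(\Sigma,\nu)$ matrices, with $\Sigma$ positive definite and $\nu\ge p$
an integer.
\end{enumerate}
\end{prop}

\begin{proof}
a) Condition on the $W_i$, and apply (\ref{eq:psd}) and
Lemma~\ref{lem:plane}. This shows that
$\pr\{Z^\T(\sum_i\eta_iW_i)^{-1}Z\le t\}$ is concave in $\eta$. It is
also symmetric in $\eta$, so a transfer cannot decrease it.

b) Let $W_i=w_iI_p$, where $w_1,w_2$ are independent and uniform on
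$\{1,3\}$. Take $\psi=(1/2,1/2)$, $\eta=(1,0)$ and $t=(p-2)/3$. The
$\chi^2_p$ density is proportional to $s^{p/2-1}e^{-s/2}$, which is
strictly increasing on $[0,p-2]$. Its distribution function $K_p$ is
therefore strictly convex on $[0,3t]$, and
\begin{align*}
\pr\{Z^\T(W_1/2+W_2/2)^{-1}Z\le t\}
&=\tfrac14K_p(t)+\tfrac12K_p(2t)+\tfrac14K_p(3t)\\
&<\tfrac12K_p(t)+\tfrac12K_p(3t)=\pr(Z^\T W_1^{-1}Z\le t).
\end{align*}
This contradicts (\ref{eq:exch}).

c) Let $\tilde\psi$ and $\tilde\eta$ be obtained by repeating each weight
$\nu$ times, so that $\tilde\psi\prec_m\tilde\eta$. The matrix
$M=\Sigma^{-1/2}(\sum_i\eta_iW_i)\Sigma^{-1/2}$ is distributed as the
denominator of $T_{\tilde\eta}$. Its law is rotation invariant, so
$y^\T M^{-1}y\eqd\|y\|^2(M^{-1})_{11}$ for each fixed $y$, where $\eqd$
denotes equality in distribution. Write $Z=RU$, with $R=\|Z\|$
independent of the unit vector $U$. The right side of (\ref{eq:exch}) is
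then distributed as $(U^\T\Sigma^{-1}U)R^2(M^{-1})_{11}$, and
$R^2(M^{-1})_{11}\eqd T_{\tilde\eta}$ is independent of $U$. The same
holds for $\psi$. Conditioning on $U$ and applying
Theorem~\ref{thm:order} completes the proof.
\end{proof}

The error in \citet{qiu2017} lies in their Lemma~2, which claims that
$\pr(Z^\T M^{-1}Z\le t)$ is concave along every segment of positive
definite matrices. At $M=sI_p$ this probability is $K_p(st)$, which is
strictly convex for small $s$ when $p\ge3$. Their equation~(10), a chain
rule for the second derivative along the segment, omits the mixed partial
derivatives with respect to the eigenvalues.

\section{Discussion and Conclusion}
\label{sec:discussion}

We have proved the Eaton--Olshen bounds in all dimensions by reducing
them to dimension two. Concavity in the whole denominator is false for
$p\ge3$, but it is also more than is needed, since a transfer between two
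rank-one terms changes the denominator only within a plane.

Eliminating the other coordinates by conditioning and a Schur complement
is a standard device for Wishart matrices \citep{anderson2003}. Here it
is applied after the numerator has been absorbed into the matrix as one
more Gaussian term, with a negative weight. Elimination cannot create a
second negative weight, so what remains is a problem of the original
kind in the plane. The reduction relies on all the Gaussian vectors
having the same covariance up to scale, and we make no claim for
covariance matrices that are not proportional.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:plane}}

\begin{proof}
Write $Z=RU$, where $R^2\sim\chi^2_d$ is independent of the unit vector
$U$. For $M\succeq0$, define
\[
\rho_U(M)=\inf\{v^\T Mv:v^\T U=1\}\ge0.
\]
As an infimum of linear functions, $\rho_U$ is concave. The inequality
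$v^\T Mv\ge aR^2(v^\T U)^2$ is automatic when $v^\T U=0$, and any other
$v$ can be rescaled so that $v^\T U=1$. Hence $M-aZZ^\T\succeq0$ if and
only if $aR^2\le\rho_U(M)$, and
\[
\pr(M-aZZ^\T\succeq0)=E\,L\{\rho_U(M)\},\qquad L(s)=\pr(aR^2\le s).
\]
The function $L$ is nondecreasing and concave on $[0,\infty)$: it equals
one if $a=0$, and otherwise it has a decreasing density, because $d\le2$.
So $L\circ\rho_U$ is concave for each $U$, and its expectation is concave
too.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\begin{proof}
Let $d=\min\{p,2\}$. The law of $G$ is unchanged by orthogonal
transformations of $\mathbb{R}^p$, so we may assume that $V$ lies in the
span of the first $d$ coordinate vectors. Split $G=(G_1,G_2)$ into its
first $d$ columns and the remaining $p-d$. Then
\begin{equation}
C+G^\T DG=
\begin{pmatrix}
C_0+G_1^\T DG_1 & G_1^\T DG_2\\
G_2^\T DG_1 & J
\end{pmatrix},\qquad J=G_2^\T DG_2,
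\label{eq:block}
\end{equation}
where $C_0\succeq0$ is the leading $d\times d$ block of $C$. It is enough
to prove concavity conditionally on $G_2$. If $p\le2$ there is no $G_2$,
and we pass directly to the last paragraph with $Q=D$.

The matrix $J$ is almost surely nonsingular. Indeed, $\det J$ is a
polynomial in $G_2$, and it is nonzero when the columns of $G_2$ are
distinct coordinate vectors corresponding to nonzero entries of $D$. If
$J$ has a negative eigenvalue, the conditional probability is zero for
every $C$. Otherwise $J$ is positive definite, and by the Schur complement
criterion, (\ref{eq:block}) is positive semidefinite if and only if
\[
C_0+G_1^\T QG_1\succeq0,\qquad Q=D-DG_2J^{-1}G_2^\T D.
\]
Multiplying out shows that $Q=P^\T DP$, with $P=I_q-G_2J^{-1}G_2^\T D$.
Therefore $Q$ has at most one negative eigenvalue: if $Q$ were negative
definite on a plane, $P$ would map that plane onto a plane on which $D$
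is negative definite.

Given $G_2$, the matrix $Q$ is fixed, with eigenvalues $a_1,\ldots,a_q$,
and the entries of $G_1$ are still independent $N(0,1)$. Diagonalizing
$Q$ by an orthogonal matrix gives
\[
G_1^\T QG_1\eqd\sum_{j=1}^qa_jg_jg_j^\T\eqd B-aZZ^\T,
\]
where the $g_j$ are independent $N(0,I_d)$ vectors, $B\succeq0$ collects
the terms with $a_j\ge0$, and $Z\sim N(0,I_d)$ is independent of $B$.
Here $-a$ is the negative eigenvalue if there is one, and $a=0$
otherwise. By Lemma~\ref{lem:plane},
$\pr(C_0+B-aZZ^\T\succeq0\mid B,G_2)$ is concave in $C_0$. Averaging over
$B$ and $G_2$ proves the lemma.
\end{proof}

\end{document}
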